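# Minimax Inference for the Difference of Two Proportions: The Hodges–Lehmann Problem with Unequal Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hodges and Lehmann found the minimax estimator of the difference of two binomial proportions in 1950, for samples of equal size. We treat unequal sizes $m\le n$. We prove that the minimax risk $\rho(m,n)$ is given by no finite list of formulae built from algebraic operations, exponentials and logarithms. We nevertheless determine it to every order in $m^{-1/2}$, uniformly in $n$, by constructing matching estimators and priors. An explicit affine estimator is minimax to within a fraction $1/[12(1+\sqrt m)^2]$ of its risk. It is exactly minimax if and only if $m=n$ or $(m,n)=(1,2)$. The same risk governs interval estimation. For comparable sample sizes, the least worst-case length of a confidence interval with guaranteed binomial coverage is $2z\sqrt{\rho}\,(1+O(1/m))$, and no randomisation is needed to attain it. A guaranteed margin of error $\varepsilon$ therefore requires $(z/\varepsilon-1)^2+O(1)$ observations, about $2z/\varepsilon$ fewer than the usual normal approximation prescribes.

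## 1 Introduction

Let $X_1$ and $X_2$ be independent binomial counts from $m$ and $n$ trials, with success probabilities $p_1$ and $p_2$. The precision with which $p=p_1-p_2$ can be determined depends on both probabilities. Any promise of precision made before the data are seen must therefore hold at the least favourable pair.

Mohammed (2026) builds an interval on this principle. His elliptically optimal (EO) interval extends that of Wilson (1927) by maximising the variance of the observed difference over the nuisance direction. He is explicit about two limitations: its coverage is guaranteed only under the normal approximation, and it is optimal only among intervals containing the projection of one particular ellipse. This leaves open what the best worst-case precision is among all procedures, under the binomial law itself.

For squared error the question is an old one. Write

$$\rho(m,n)=\inf_{\tilde p}\ \sup_{p_1,p_2}\ \mathbb E(\tilde p-p)^2 .$$

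Hodges and Lehmann (1950) showed that $\rho(n,n)=(1+\sqrt{2n})^{-2}$. Lehmann and Casella (1998, Chapter 5, Example 1.9) present this result and record that no solution is known when $m\ne n$. For intervals, Peer and Azriel (2023) optimise length numerically in small samples, and Bartroff and Chakraborty (2025) compute shortest fixed-width intervals for a single parameter.

We show that the Hodges–Lehmann formula has no elementary extension to unequal samples, and we supply a complete asymptotic solution in its place. We then show that this solution also determines the shortest guaranteed interval.

Several of our tools have a long history. Reduction to a hardest one-dimensional subfamily goes back to Stein (1956), and is exact for affine estimators in Gaussian models (Donoho 1994). Our first prior is conjugate in the sense of Diaconis and Ylvisaker (1979). Second-order minimax risks were linked to differential equations by Levit (1980) and Bickel (1981). The closest recent work is that of Sudijono, Dobriban and Tchetgen Tchetgen (2026), who obtain two terms of the minimax risk in a finite-population experiment whose design may be chosen. In our problem the allocation is given, and the nuisance parameter cannot be removed by symmetry.

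Section 2 gives finite-sample bounds on $\rho$. Section 3 contains the expansion and the impossibility theorem, and Section 4 treats intervals. Sections 5 and 6 discuss the results. All proofs are in Appendix A.

## 2 The affine estimator and its prior

### 2.1 Notation

Assume $m\le n$, write $(n_1,n_2)=(m,n)$ and $\hat p_i=X_i/n_i$, and put

$$h=m^{-1/2},\qquad r=m/n,\qquad \kappa=\sqrt{1+r^3}.$$

We use the centred variables

$$s_1=2p_1-1,\quad s_2=1-2p_2,\quad Y_1=2\hat p_1-1,\quad Y_2=1-2\hat p_2 .$$

The estimand becomes $\theta=s_1+s_2=2p$. For an estimator $d$ of $\theta$, set

$$R_d(s)=m\,\mathbb E_s(d-\theta)^2,\qquad \Lambda=\inf_d\sup_sR_d(s)=4m\rho .$$

As $f$ ranges over all statistics, $\mathbb E_sf$ ranges over all polynomials of degree at most $n_i$ in $s_i$. Differentiating the likelihood gives

$$\mathbb E_s[(Y_i-s_i)f]=n_i^{-1}(1-s_i^2)\,\partial_i\mathbb E_sf. \tag{1}$$

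The letters $c$ and $C$ denote positive constants that may change from line to line.

### 2.2 Finite-sample bounds

**Definition 1.** Let $q$ be the root in $(0,1]$ of

$$\sqrt{qn}-\sqrt m=\frac{1-q^2}{\sqrt{1+q^3}}. \tag{2}$$

Put $K=1+q^3$, $M=1/(1+\sqrt{mK})$, $a_1=1-M$ and $a_2=1-q^2M$. Define

$$\hat p_{\rm aff}=a_1(\hat p_1-\tfrac12)-a_2(\hat p_2-\tfrac12),\qquad \rho_{\rm aff}=\frac{(1+q)a_1^2}{4m}.$$

The left side of (2) increases in $q$ and the right side decreases, so the root is unique. It equals $1$ exactly when $m=n$. The definition gives

$$a_1h=M\sqrt K,\qquad a_2/a_1=1+h(1-q^2)/\sqrt K=\sqrt{q/r}. \tag{3}$$

Write $T=2\hat p_{\rm aff}=a_1Y_1+a_2Y_2$ and $\Lambda_{\rm aff}=4m\rho_{\rm aff}$. Adding variance and squared bias, and using (3),

$$R_T(s)=a_1^2\Big[1-s_1^2+q(1-s_2^2)+\frac{(s_1+q^2s_2)^2}{K}\Big]=\Lambda_{\rm aff}-\frac{a_1^2q}{K}(s_2-qs_1)^2. \tag{4}$$

Thus $T$ has its greatest risk on the line $s_2=qs_1$. It is also a Bayes estimator, for a prior on a nearby curve.

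**Lemma 1.** Let $\omega=ra_2/a_1=qa_1/a_2$ and $\nu=\sqrt{m/K}$. Let $\pi_{\rm aff}$ be the law of $s=(\tanh t,\tanh\omega t)$ when $t$ has density proportional to $(\cosh t)^{-\nu}(\cosh\omega t)^{-\nu q^2/\omega}$. Then $T$ is the posterior mean of $\theta$, and

$$\Lambda_{\rm aff}-\Gamma\le\Lambda\le\Lambda_{\rm aff},\qquad \Gamma=\frac{a_1^2q}{K}\int(s_2-qs_1)^2\,d\pi_{\rm aff}. \tag{5}$$

**Theorem 1.** For all $1\le m\le n$:

(a) $\hat p_{\rm aff}$ is minimax among affine estimators, with maximum risk $\rho_{\rm aff}$.

(b) It is minimax among all estimators if and only if $m=n$ or $(m,n)=(1,2)$.

(c) The minimax risk satisfies

$$\Big(1-\frac1{12(1+\sqrt m)^2}\Big)\rho_{\rm aff}\le\rho\le\rho_{\rm aff}.$$

*Proof.* Both results are proved in Appendix A.i. ∎

Part (a) is an elementary calculation, for which we claim no priority. To illustrate (c), take $(m,n)=(30,60)$. Then $a_1\approx0.858$, $a_2\approx0.947$ and $\rho_{\rm aff}\approx0.00988$, against a maximum risk of $0.0125$ for $\hat p_1-\hat p_2$. No estimator improves on $\rho_{\rm aff}$ by more than $0.2\%$.

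## 3 The minimax risk

### 3.1 A solution to all orders

The gap in (5) arises because the prior does not lie on the set where the risk is greatest. We close it by deforming the curve, the prior density and the estimator together.

For $d=Y_1+Y_2+hg(Y)$, identity (1) gives

$$R_d=R[g]:=1-s_1^2+r(1-s_2^2)+\mathbb E_sg^2+2hD\,\mathbb E_sg, \tag{6}$$

where $D=(1-s_1^2)\partial_1+r(1-s_2^2)\partial_2$. Given functions $A(t)$ and $B(t)$, place a prior with density proportional to $\exp(h^{-1}\int_0^tA)$ on the curve

$$\gamma(t)=\Big(\tanh t,\ \tanh\big(rt+rh{\textstyle\int_0^t}B\big)\Big).$$

The logarithmic $t$-derivative of the joint density of $(t,Y)$ is then $h^{-2}S$, where

$$S=y_1+y_2-\gamma_1-\gamma_2+hF,\qquad F=A+B\,(y_2-\gamma_2).$$

Suppose that we can write

$$F=g(y)+Sf+h^2\partial_tf \tag{7}$$

for some $f(t,y)$. Integration by parts then identifies $d$ with the posterior mean, apart from boundary terms. We ask in addition that the risk be constant and stationary along the curve:

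$$R[g](\gamma(t))=\lambda,\qquad \big((\partial_2-\partial_1)R[g]\big)(\gamma(t))=0. \tag{8}$$

We solve these equations in formal power series whose coefficients are analytic functions of $r\in[0,1]$. Give $t,y_i,s_i$ weight $1$ and $h$ weight $2$. Write $O_k$ for a series whose terms all have weight at least $k$. Call a series odd or even if all its weights are odd or even.

**Lemma 2.** Equations (7) and (8) have a unique formal solution with $A(t,h)=-\kappa t+O_3$ odd, $B(t,h)=(1-r^2)/\kappa+O_2$ even, and $\lambda=\sum_j\lambda_j(r)h^j$. Each $\lambda_j$ is a polynomial in $r$ and $1/\kappa$ with rational coefficients, obtained by a finite triangular recursion.

*Proof.* See Appendix A.ii. ∎

**Theorem 2.** For every $J\ge1$ there is a constant $C_J$ such that, for all $1\le m\le n$,

$$\Big|\,4m\,\rho(m,n)-\sum_{j=0}^J\lambda_j(r)\,m^{-j/2}\Big|\le C_J\,m^{-(J+1)/2}.$$

The first coefficients are

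$$\lambda_0=1+r,\quad \lambda_1=-2\kappa,\quad \lambda_2=\frac{3(1+r^5)}{\kappa^2},\quad \lambda_3=-\frac{4(1+r^7)}{\kappa^3}-\frac{29\,r^3(1-r^2)^2}{3\kappa^5}.$$

The gain available from nonlinear estimation is

$$\rho_{\rm aff}-\rho=\frac{r^3(1-r^2)^2}{6\kappa^5}\,m^{-5/2}+O(m^{-3}). \tag{9}$$

*Proof.* See Appendix A.iii, which constructs an estimator and a prior attaining the stated accuracy. ∎

### 3.2 There is no closed formula

**Definition 2.** A *closed formula* is a real function definable in the structure $\mathbb R_{\rm an,exp}$.

This class contains everything obtained in finitely many steps from variables and real constants by arithmetic, real roots of polynomials, $\exp$, $\log$, maxima, and analytic functions restricted to compact boxes. It includes the Hodges–Lehmann value, $\rho_{\rm aff}$, and the bounds of the EO interval.

**Theorem 3.** There is no finite list of closed formulae $F_1,\dots,F_k$ such that $\rho(m,n)\in\{F_1(m,n),\dots,F_k(m,n)\}$ for all sufficiently large $m\le n$.

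The rule that selects a formula for each pair $(m,n)$ is unrestricted. The obstruction appears when one sample is much larger than the other. With $\psi'$ the trigamma function, put

$$\Delta(x)=\tfrac12\psi'(x/2)-\frac1x-\frac1{x^2},\qquad G(m,n)=\frac{4n^3\,(\rho_{\rm aff}-\rho)}{m(1+\sqrt m)^2}.$$

**Proposition 1.** For every $J\ge1$ there is a constant $C_J$ such that, for all $m\ge4J$,

$$\Delta(\sqrt m)-C_Jm^{-J-1/2}\le\liminf_{n\to\infty}G(m,n)\le\limsup_{n\to\infty}G(m,n)\le\Delta(\sqrt m).$$

*Proof.* The proposition is proved in Appendix A.iv, and Theorem 3 is deduced in Appendix A.v. ∎

Stirling's series gives

$$\Delta(x)\sim\sum_{j\ge1}4^j\,\mathsf B_{2j}\,x^{-2j-1}\qquad(x\to\infty), \tag{10}$$

where the $\mathsf B_{2j}$ are the Bernoulli numbers. This series diverges for every $x$, and no closed formula has a divergent expansion of this kind.

## 4 The shortest guaranteed interval

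Fix $\alpha\in(0,1)$. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and put $z=\Phi^{-1}(1-\alpha/2)$. Call a confidence set for $p$ *guaranteed* if its exact binomial coverage is at least $1-\alpha$ at every $(p_1,p_2)\in[0,1]^2$.

**Theorem 4.** For every $r_0\in(0,1]$ there is a constant $C=C(\alpha,r_0)$ such that the following hold whenever $r\ge r_0$.

(a) Every guaranteed confidence set, randomised or not, has expected Lebesgue measure at least $2z\sqrt\rho\,(1-C/m)$ at some $(p_1,p_2)$.

(b) There is a non-randomised statistic $\tilde p$, non-decreasing in $X_1$ and non-increasing in $X_2$, for which the interval $\tilde p\pm z\sqrt\rho\,(1+C/m)$ is guaranteed.

**Corollary 1.** As $\varepsilon\to0$, the least total sample size for which some guaranteed interval has the form $\tilde p\pm\varepsilon$ is $(z/\varepsilon-1)^2+O(1)$.

*Proof.* See Appendices A.vi and A.vii. ∎

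The centre $\tilde p$ is a modification of $\hat p_{\rm aff}$. Under normality, a small bias affects coverage mainly through the mean squared error, a fact also exploited by Kaplan and Liu (2024). Discreteness, however, can cost a term of the same order as shrinkage gains. We remove that cost by a deterministic displacement smaller than one lattice step. The principle that irrational slopes suppress lattice effects in two-sample problems is taken from Decrouez and Hall (2013).

## 5 Comparison and Discussion

### 5.1 Relation to the EO interval

The EO and Wald intervals both have maximum length $z\sqrt{(1+r)/m}\,(1+O(1/m))$. By Theorems 2 and 4, the optimal guaranteed interval is shorter by the factor

$$1-\frac{\kappa}{(1+r)\sqrt m}+O(1/m).$$

In a balanced design, the Wald and EO intervals need about $z^2/\varepsilon^2$ and $z^2/\varepsilon^2-z^2$ observations to keep their half-lengths below $\varepsilon$. Corollary 1 saves $2z/\varepsilon+O(1)$ observations on either figure while making the coverage guarantee exact.

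The geometry also differs. Mohammed (2026) shows that the variance at a given difference is greatest on the line through $(\frac12,\frac12)$ with direction $(m,-n)$. Our priors concentrate along the direction $(n,-m)$. Shrinking $\hat p_1-\hat p_2$ so as to equalise its risk on the former line gives the second coefficient $-2\sqrt{r+r^2}$. This is worse than $\lambda_1=-2\sqrt{1+r^3}$ unless $m=n$.

### 5.2 Limitations

Theorem 3 concerns the value of the minimax risk. It does not exclude representations by special functions or by sums of growing length, and $\rho(m,n)$ can be computed numerically for any given pair.

The constant in Theorem 4 has not been evaluated, so that theorem is an optimality result and not yet a recipe for small samples. Worst-case length is the relevant criterion when a margin of error is prescribed in advance. When both proportions are extreme, intervals of variable length can be much shorter.

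## 6 Conclusions

With unequal samples, the minimax risk for the difference of two proportions has no closed formula. It is nevertheless determined to every order by priors on a single curve, and an explicit affine estimator comes within a fraction $1/48$ of it at all sample sizes. The same risk fixes the length of the shortest guaranteed interval, and hence the necessary sample size up to an additive constant.

Theorems 1(c), 2 and 3 apply equally to the minimax risk for the difference of the means of two arbitrary distributions on $[0,1]$. To see this, replace each observation by a Bernoulli variable with that success probability and average the estimator over the replacement. The two problems then have the same minimax risk.

## Appendix A Proofs

### A.i Proofs of Lemma 1 and Theorem 1

*Lemma 1.* Write $\theta(t)=\tanh t+\tanh\omega t$. By (3), $\nu=mM/a_1$ and $n\omega=ma_2/a_1$. The logarithmic derivative of the posterior density of $t$ is therefore

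$$m(Y_1-s_1)+n\omega(Y_2-s_2)-\nu(s_1+q^2s_2)=\frac m{a_1}\big(T-\theta(t)\big). \tag{11}$$

The density vanishes at $\pm\infty$, so (11) has posterior mean zero. Hence $T$ is the posterior mean of $\theta$. By (4) its Bayes risk is $\Lambda_{\rm aff}-\Gamma$, which proves (5).

We record a fact for later use. The prior log-density is concave and, up to a constant, equals $-h^{-1}[\kappa t^2/2+O(ht^2+t^4)]$. Hence, with $Z$ standard normal and uniformly in $r$,

$$\mathbb E\,t^{2j}=(h/\kappa)^j\,\big(\mathbb EZ^{2j}+O(h)\big). \tag{12}$$

*The Bayes conditions.* By (1) and (3), $\mathbb E_s[(T-\theta)f]=M\,\mathcal D\,\mathbb E_sf$, where

$$\mathcal D=\frac{MK}{1-M}(1-s_1^2)\partial_1+\frac{qMK}{1-q^2M}(1-s_2^2)\partial_2-(s_1+q^2s_2). \tag{13}$$

Thus $T$ is Bayes for a prior $\pi$ if and only if $\int\mathcal D(s_1^is_2^j)\,d\pi=0$ for all $i\le m$ and $j\le n$.

Suppose that $\pi$ is carried by the line $s=(u,qu)$, and let $\mu_k$ be the moments of $u$. The conditions become $\mu_1=0$ and, for $k=i+j\ge1$,

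$$iU_k+jW_k=\mu_{k+1},\qquad U_k=\frac{M(\mu_{k-1}-\mu_{k+1})}{1-M},\quad W_k=\frac{M(\mu_{k-1}-q^2\mu_{k+1})}{1-q^2M}. \tag{14}$$

Both conditions with $k=1$ say that $\mu_2=M$.

*Part (a).* The symmetric prior on $u=\pm\sqrt M$ satisfies the conditions with $k\le1$. Under it, $T$ has the least average risk among affine estimators. By (4), that average is also its maximum risk.

*Part (b).* If $m=n$, then $q=\omega=1$ and $\Gamma=0$.

Let $m<n$ and $n\ge3$, and suppose that $T$ is minimax. A least favourable prior exists, because the parameter space is compact and the sample space is finite. The estimator $T$ is Bayes for it, and by (4) the prior lies on the line. The conditions for $(i,j)=(0,3)$ and $(1,2)$ give $U_3=W_3=\mu_4/3$. Since $\mu_2=M$, the first equality reduces to $(1-q^2)(\mu_4-M^2)=0$. Thus $\mu_4=M^2$, and then $U_3=M^2\ne\mu_4/3$, a contradiction.

Let $(m,n)=(1,2)$. Symmetric priors satisfy all conditions with $k$ even. Those on at most three points with $\mu_2=M$ realise every $\mu_4\in[M^2,M]$. The only remaining condition is $U_3+2W_3-\mu_4=0$. Its left side is $2M^2>0$ at $\mu_4=M^2$. At $\mu_4=M$ it is at most $2M^2-M\le0$, because $M\le\frac12$. So a solution exists, and $T$ is minimax.

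*Part (c).* Under $\pi_{\rm aff}$, put $w=s_2-qs_1$, $x=\mathbb Es_1^2$, $y=\mathbb Es_1w$ and $e=\mathbb Ew^2$. The Bayes conditions for $s_1$ and $s_2$ rearrange to

$$K(M-x)=(1-M)q^2y,$$

$$qK(M-x)-qMK(2qy+e)=(1-q^2M)\big[(K+q^3)y+q^2e\big].$$

Eliminating $x$ gives $y=-\eta e$, where

$$\eta=\frac{q(q+M)}{K+q^2(1+q)M}\in[0,1].$$

The first equation then gives $x\le M+q^2\eta e$.

Next, $q-\omega=(1-q)\xi$ with $\xi=q(1+q)M/(1-q^2M)\le2q$. Since $\omega\le1$, concavity of $\tanh$ on $[0,\infty)$ gives $(s_2-\omega s_1)(s_1-s_2)\ge0$ on the curve. Taking expectations,

$$e\le(1-q)^2\xi x+(1-q)(1-\xi)y\le(1-q)^2\xi M+\eta e\,(1-q)\big[\xi\big(1+q^2(1-q)\big)-1\big].$$

Because $q^2(1-q)\le4/27$, the factor multiplying $\eta e$ is at most $(1-q)(2.3q-1)<0.19$. Hence $e\le(1-q)^2\xi M/0.81$. Also $K(1-q^2M)\ge1-q^2(1-q)/2\ge25/27$. Therefore

$$\frac{\Gamma}{\Lambda_{\rm aff}}=\frac{qe}{K(1+q)}\le\frac{q^2(1-q)^2M^2}{0.81\cdot25/27}\le\frac{M^2}{12}.$$

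Since $M\le1/(1+\sqrt m)$, the claim follows from (5). ∎

### A.ii Proof of Lemma 2

The $j$th central moment of $Y_i$ is a polynomial in $s_i,r,h^2$. It has the parity of $j$ and is divisible by $h^{2\lceil j/2\rceil}$. So $\mathbb E_s$ preserves parity, and it maps a monomial of weight $k$ in $y$ to the same monomial in $s$ plus $O_{k+2}$. In particular, (6) makes sense for formal series.

Use the coordinates $\tau=(y_1+y_2)/(1+r)$ and $v=y_2-r\tau$, and likewise for $s$. Then $\partial_\tau=\partial_1+r\partial_2$, $\partial_v=\partial_2-\partial_1$ and $S=(1+r)(\tau-t)+O_3$.

*Solving (7).* With subscripts denoting weights, the part of (7) of weight $k$ reads

$$g_k+(1+r)(\tau-t)f_{k-1}=F_k-(\text{terms involving }f_j\text{ with }j<k-1).$$

Polynomial division by $\tau-t$ determines $g_k$ and $f_{k-1}$ uniquely, and $g_k$ is the right side evaluated at $t=\tau$. Thus any odd $A$ and even $B$ determine a unique odd $g$ and even $f$.

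*The initial step.* Put $B_0=(1-r^2)/\kappa$. The prescribed initial terms give $g_1=-\kappa\tau+B_0v=-(y_1+r^2y_2)/\kappa$, and so

$$R[g]=1+r-2\kappa h-r\kappa^{-2}(s_2-rs_1)^2+O_4. \tag{15}$$

As $\gamma=(t,rt)+O_3$, the two equations (8) hold modulo $O_4$ and $O_3$ respectively, with $\lambda_0=1+r$ and $\lambda_1=-2\kappa$.

*The inductive step.* Let $k\ge3$ be odd, and suppose that the equations hold modulo $O_{k+1}$ and $O_k$. Add homogeneous terms $\dot A$, $\dot B$ and $\dot\lambda h^{(k+1)/2}$, of weights $k$, $k-1$ and $k+1$, to $A$, $B$ and $\lambda$.

Both $\gamma$ and $S$ change by $O_{k+2}$. The series $g$ changes by $\dot g+O_{k+2}$, where $\dot g=\dot A(\tau)+\dot B(\tau)v$. Hence $R[g]$ changes by $2g_1\dot g+2h\partial_\tau\dot g+O_{k+3}$. With $\mathcal N=h\partial_t-\kappa t$, the leading residuals in (8) change by

$$2\mathcal N\dot A-\dot\lambda h^{(k+1)/2}\qquad\text{and}\qquad2\mathcal N\dot B+2B_0\dot A .$$

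Now $\mathcal N(t^jh^i)=-\kappa t^{j+1}h^i+jt^{j-1}h^{i+1}$. Eliminate powers of $t$ in descending order. This writes any homogeneous polynomial in $(t,h)$ of weight $l$ uniquely as $\mathcal N$ of a homogeneous polynomial plus a multiple of $h^{l/2}$, the last term being absent for odd $l$.

The first residual therefore determines $\dot A$ and $\dot\lambda$, and the second then determines $\dot B$. By parity, the equations now hold modulo $O_{k+3}$ and $O_{k+2}$.

This proves existence and uniqueness, and the argument applies equally at each fixed $r$. The only divisions are by integers, by $\kappa$ and by $1+r$, and $1/(1+r)=(1-r+r^2)/\kappa^2$. ∎

### A.iii Proof of Theorem 2

All estimates are uniform in $r$. By enlarging $C_J$ we may assume that $h$ is small.

*Lower bound.* Discard all terms of weight at least $L=2J+6$ from $A,B,g,f$ and $\lambda$. Form $\gamma$, $S$ and $d$ from the resulting polynomials. Restrict the prior to $|t|\le t_0$, with $t_0$ so small that $-2\le A/t\le-\frac12$ there.

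The prior density at $\pm t_0$ is $O(e^{-c/h})$. Under the joint law, $\mathbb E(|t|+|Y|)^j=O(h^{j/2})$ for each $j$.

Put $\phi=1-hf$. By (7) and (8), the analytic functions

$$d-\gamma_1-\gamma_2-(S\phi+h^2\partial_t\phi)\qquad\text{and}\qquad R_d(\gamma(t))-\lambda$$

have Taylor series $O_L$. They are thus bounded by $C(|t|+|y|+\sqrt h)^L$, and their absolute means are $O(h^{L/2})$.

If $P(t,y)$ is the joint density, then $(S\phi+h^2\partial_t\phi)P=h^2\partial_t(\phi P)$. Integrating in $t$ gives $\mathbb E[(d'-d)(d-\theta)]=O(h^{L/2})$, uniformly over estimators $d'$ with values in $[-2,2]$. Only such estimators need be considered. Hence

$$m\,\mathbb E(d'-\theta)^2\ge m\,\mathbb E(d-\theta)^2-Ch^{L/2-2}\ge\sum_{j\le J}\lambda_jh^j-Ch^{J+1}.$$

*Factorising the risk.* At $r=0$, take $A=-\tanh t$ and $B=1$. Then $S=y_1+(1+h)F$, so $g=g^0:=-y_1/(1+h)$, and $R[g^0]=(1+h)^{-2}$ identically. By uniqueness this is the solution of Lemma 2 at $r=0$. We may therefore write

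$$g=g^0+r\tilde g,\qquad \lambda=(1+h)^{-2}+r\tilde\lambda,$$

with coefficients analytic in $r$ and $\tilde\lambda=1+O_2$. For any $u(y)$ we have $R[g^0+ru]=(1+h)^{-2}+r\,\mathcal Q[u]$, where

$$\mathcal Q[u]=1-s_2^2+2\mathbb E_s(g^0u)+r\,\mathbb E_su^2+2hD\,\mathbb E_su .$$

Differentiate the first equation of (8) in $t$ and combine it with the second. This shows that the whole gradient of $R[g]$ vanishes on the curve. Put $w=s_2-\gamma_2(\operatorname{artanh}s_1)=s_2-rs_1+O_3$. Then $w^2$ divides $R[g]-\lambda$, and (15) gives

$$\mathcal Q[\tilde g]=\tilde\lambda-w^2(\kappa^{-2}+O_1). \tag{16}$$

*Upper bound near the centre.* Let $u_1$ be $y_1^{2J+1}$ plus the terms of $\tilde g$ of weight at most $2J+1$. The added monomial makes the risk decrease along the curve away from the centre. Since $g_1(s)=-\kappa s_1-r^2w/\kappa+O_3$,

$$\mathcal Q[u_1]=\mathcal Q[\tilde g]-2\kappa s_1^{2J+2}-\frac{2r^2}{\kappa}ws_1^{2J+1}+2(2J+1)hs_1^{2J}+O_{2J+4}.$$

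The left side is an analytic function. Insert (16) and truncate every series, including $w$, after weight $2J+3$. The identity then holds for functions, with remainder $O((|s|^2+h)^{J+2})$.

We have $|s|^2\le C(s_1^2+w^2)$ and $\kappa^{-2}\ge\frac12$. Young's inequality therefore gives a $\delta>0$ such that, for $|s|\le\delta$ and small $h$,

$$\mathcal Q[u_1]\le\sum_{j\le J}\tilde\lambda_jh^j-\tfrac14w^2-s_1^{2J+2}+Ch^{J+1}. \tag{17}$$

*Upper bound on the whole square.* Let $\chi(y)\in[0,1]$ be smooth, equal to $1$ for $|y|\le\delta/2$ and to $0$ for $|y|\ge\delta$. Use the estimator

$$d=Y_1+Y_2+h(g^0+ru),\qquad u=\chi u_1+(1-\chi)y_1 .$$

For $|s|\le\delta/4$, Hoeffding's inequality shows that replacing $u_1$ by $u$ changes the risk by $O(e^{-cm})$. There (17) gives the required bound.

Now let $|s|\ge\delta/4$. The function $u$ is uniformly Lipschitz, so (1) gives $hD\,\mathbb E_su=O(h)$. Thus $\mathcal Q[u]=\mathcal Q_0(u(s))+O(h)$, where $u$ may be evaluated at $h=0$ and

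$$\mathcal Q_0(x)=1-s_2^2-2s_1x+rx^2 .$$

We have $\mathcal Q_0(s_1)\le1-|s|^2$. Also, (17) at $h=0$ gives $\mathcal Q_0(u_1(s))\le1-c$ for $\delta/4\le|s|\le\delta$. By convexity of $\mathcal Q_0$, it follows that $\mathcal Q[u]\le1-c+O(h)$. For small $h$ this is less than $\sum_{j\le J}\tilde\lambda_jh^j$, which completes the upper bound.

*The coefficients.* By (3), $q=r[1+h(1-q^2)/\sqrt K]^2$, so $q$ is analytic in $(h,r)$ near $h=0$. Expanding $\Lambda_{\rm aff}=(1+q)(1+h/\sqrt K)^{-2}$ gives

$$\Lambda_{\rm aff}=1+r-2\kappa h+\frac{3(1+r^5)}{\kappa^2}h^2-\Big[\frac{4(1+r^7)}{\kappa^3}+\frac{9r^3(1-r^2)^2}{\kappa^5}\Big]h^3+O(h^4).$$

On the curve of Lemma 1,

$$s_2-qs_1=\tfrac13r(1-r^2)(t^3-3ht/\kappa)+O_5 .$$

Hence (12) gives $\Gamma=\frac23r^3(1-r^2)^2\kappa^{-5}h^3+O(h^4)$. It remains to show that $\lambda$ agrees with $\Lambda_{\rm aff}-\Gamma$ through order $h^3$.

The prior $\pi_{\rm aff}$ corresponds to $A=-(\gamma_1+q^2\gamma_2)/\sqrt K$ and $B=(1-q^2)/\sqrt K$, which have the initial terms of Lemma 2. By (11), the associated series $g$ is $g_{\rm aff}=(T-y_1-y_2)/h$. By (4), the first equation of (8) holds for this pair modulo $O_6$.

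Run the recursion from this pair. The step $k=3$ has $\dot A=0$, so the solution satisfies $g-g_{\rm aff}=\dot B(\tau)v+O_5$ with $\dot B$ of weight $2$. The two curves differ by $O_5$.

Truncate $g$ after weight $10$, and let $d$ be the resulting estimator. By (16) and (12),

$$\int R_d\,d\pi_{\rm aff}=\sum_{j\le3}\lambda_jh^j+O(h^4).$$

By Lemma 1, the same integral equals $\Lambda_{\rm aff}-\Gamma+\mathbb E(g-g_{\rm aff})^2$. Under $\pi_{\rm aff}$, both $\dot B(\tau(Y))$ and $v(Y)$ are $O(h)$ in $L^4$, so the last term is $O(h^4)$. This gives the stated coefficients and (9). ∎

### A.iv Proof of Proposition 1

Fix $m$, put $a=1/(1+h)$, and let $n\to\infty$. Implied constants in terms $O(q^j)$ may depend on $m$ and $J$. By (2) and (3),

$$q\to0,\qquad a_1=a+O(q^3),\qquad \omega/q\to a,\qquad r/q\to a^2 .$$

In particular, $G=(1+o(1))(\Lambda_{\rm aff}-\Lambda)/(a^4q^3)$.

In this proof, $\mathbb E$ refers to a variable $t$ with density proportional to $(\cosh t)^{-1/h}$, and $u=\tanh t$. The variable $2t$ is the logit of a Beta$(\sqrt m/2,\sqrt m/2)$ variable, so $\mathbb Et^2=\frac12\psi'(\sqrt m/2)$. Integration by parts gives $\mathbb E\,tu=h$ and $\mathbb Eu^2=ha$. Therefore

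$$\mathbb E(at-u)^2=a^2\Delta(\sqrt m). \tag{18}$$

*Upper limit.* By dominated convergence, $\Gamma/q^3\to a^2\,\mathbb E(at-u)^2$. Now (5) and (18) give $\limsup G\le\Delta(\sqrt m)$.

*Lower limit.* Put $\mathcal L=h(1-u^2)\partial_u-u$. For a polynomial $P$, integration by parts gives

$$\mathbb E\,\mathcal LP=0,\qquad \mathbb E[t\,\mathcal LP]=-h\,\mathbb EP. \tag{19}$$

The operator $\mathcal L$ raises degrees by exactly one. It therefore maps the polynomials of degree at most $k$ onto the mean-zero polynomials of degree at most $k+1$. Choose $P$ with

$$\mathcal LP=a\sum_{j=0}^{J-1}\frac{u^{2j+1}}{2j+1}-u .$$

Put $H=(\mathcal LP)^2+2u\,\mathcal LP+2haP$, and choose $Q$ with $H+2\mathcal LQ=\mathbb EH$.

Both $P$ and $Q$ have degree less than $4J\le m$. So there is a statistic $f=O(q^2)$, affine in $Y_2$, with

$$\mathbb E_sf=a^2\big[q^2s_2P(s_1)+q^3Q(s_1)\big].$$

Let $d=T+f/(mM)$. Then $R_d=R_T+2\mathcal D\,\mathbb E_sf+O(q^4)$. By (13), $\mathcal D=\mathcal L+qha(1-s_2^2)\partial_2+O(q^2)$, with $\mathcal L$ acting on $s_1$. Writing $s=(u,qv)$, we obtain, uniformly on the square,

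$$R_d=\Lambda_{\rm aff}+a^2q^3\big[-(v-u)^2+2v\,\mathcal LP+2\mathcal LQ+2ha(1-q^2v^2)P\big]+O(q^4).$$

The maximum of the bracket over all real $v$ is $H+2\mathcal LQ+O(q^2)=\mathbb EH+O(q^2)$. By (19),

$$\mathbb EH=\mathbb E\big(\mathcal LP-(at-u)\big)^2-\mathbb E(at-u)^2 .$$

The series for $t=\operatorname{artanh}u$ shows that $|\mathcal LP-(at-u)|\le a\,u^{2J}|t|\le a|t|^{2J+1}$. Consequently

$$\liminf G\ge\Delta(\sqrt m)-\mathbb E\,t^{4J+2}.$$

Finally, $\mathbb E\,t^{4J+2}\le C_Jh^{2J+1}$ with $C_J$ independent of $m$. ∎

### A.v Proof of Theorem 3

We use two published facts about $\mathbb R_{\rm an,exp}$.

1. It is o-minimal (van den Dries and Miller 1994). Thus a definable subset of $\mathbb R$ that is unbounded above contains a half-line, and a definable function on a half-line is eventually monotone.
2. If a definable function has an asymptotic expansion $\sum_jc_jx^{-j}$ as $x\to\infty$, then $\sum_jc_jX^j$ has positive radius of convergence (van den Dries, Macintyre and Marker 1997, Section 5). They used this to show that the gamma function is not definable.

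Suppose that a finite list exists. By the pigeonhole principle, there are a formula $F$ and an infinite set $\mathcal M$ such that, for each $m\in\mathcal M$, $F(m,n)=\rho(m,n)$ for infinitely many $n$.

Definition 1 extends $\rho_{\rm aff}$ to a semialgebraic function of real arguments. Hence

$$g(x)=\lim_{y\to\infty}\frac{4y^3\,[\rho_{\rm aff}(x^2,y)-F(x^2,y)]}{x^2(1+x)^2}$$

is definable, where we set $g(x)=0$ if there is no finite limit.

Let $x=\sqrt m$ with $m\in\mathcal M$ large. The limit exists by eventual monotonicity, and it obeys the bounds of Proposition 1. By (10), for each $J$ there is a constant $C$ such that

$$\Big|g(x)-\sum_{1\le j<J}4^j\mathsf B_{2j}x^{-2j-1}\Big|\le Cx^{-2J-1}$$

for an unbounded set of $x$. The set on which this inequality holds is definable, so it contains all large $x$.

Thus $g$ has the asymptotic expansion (10). Since $|\mathsf B_{2j}|\ge2(2j)!/(2\pi)^{2j}$, this contradicts the second fact. ∎

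### A.vi Removing the lattice term

From now on $r\ge r_0$, and constants may depend on $r_0$ and $\alpha$. Write $\langle x\rangle=x-\lfloor x\rfloor-\frac12$, and let $\|x\|$ be the distance from $x$ to the integers.

Hall (1947) proved that every real number is a sum of two irrationals whose partial quotients, after the integer part, are at most $4$. We may therefore write $1/\omega=\beta_1+\beta_2$, with $\|j\beta_i\|\ge1/(6j)$ for all $j\ge1$. Define

$$\tilde T=T-\frac{2a_2}{n}\langle\beta_2X_1\rangle .$$

**Lemma 3.** Let $\mu$ and $\sigma_s$ be the mean and standard deviation of $T$. There is a number $\zeta=O(h|s|)$, not depending on $x$, such that uniformly in $|s|\le\frac12$ and $x\in\mathbb R$,

$$\mathbb P_s(\tilde T\le\mu+\sigma_sx)=\Phi(x)+\zeta\,(1-x^2)\varphi(x)+O(h^2).$$

*Proof.* Put $X'=n-X_2$. The statistics $T$ and $\tilde T$ are the same increasing affine function of $X'+X_1/\omega$ and of $Z=X'+X_1/\omega-\langle\beta_2X_1\rangle$, respectively.

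The lattice Edgeworth expansion (Esseen 1945) gives

$$\mathbb P(X'\le y)=\mathcal G(y)-\langle y\rangle k(y)+O(h^2).$$

Here $\mathcal G$ is the smooth one-term Edgeworth approximation, and $k$ is the normal density with the mean and variance of $X'$. Conditioning on $X_1$ and applying Taylor's formula,

$$\mathbb P(Z\le y)=\mathbb E\,\mathcal G(y-X_1/\omega)+\sum_x W(x)\big[\langle\beta_2x\rangle-\langle y-\tfrac12-\beta_1x\rangle\big]+O(h^2),$$

where $W(x)=\mathbb P(X_1=x)\,k(y-x/\omega)$.

The Fourier transform of $d\mathcal G$ has a Gaussian factor. Expanding the characteristic function of $X_1$ near zero and inverting therefore shows that the first term is the one-term Edgeworth approximation for $X'+X_1/\omega$, up to $O(h^2)$. Its skewness is $O(h|s|)$.

It remains to bound the sum. We have $\sum_x W(x)=O(h)$. The $j$th differences of the binomial probabilities have $\ell^1$ norm $O(h^j)$, and $k^{(j)}=O(h^{j+1})$. So the second differences of $W$ have $\ell^1$ norm $O(h^3)$, and summation by parts gives

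$$\Big|\sum_xW(x)e^{2\pi i\xi x}\Big|\le Ch^3\|\xi\|^{-2}.$$

The sawtooth functions have mean zero and bounded variation. The Erdős–Turán and Koksma inequalities, applied to the positive weights $W$, therefore bound each half of the sum by

$$Ch^2+Ch^3\sum_{j\le1/h}\frac1{j\,\|j\beta_i\|^2}.$$

For $2^l\le j<2^{l+1}$, the points $j\beta_i$ are at distance at least $c2^{-l}$ from one another and from zero, modulo $1$. This block contributes $O(2^l)$ to the last sum. That sum is thus $O(1/h)$, as required. ∎

### A.vii Proofs of Theorem 4 and Corollary 1

We work with $\theta=2p$ and put $\sigma=h\sqrt{\Lambda_{\rm aff}}$. By Theorem 1, $\sigma=2\sqrt\rho\,(1+O(h^2))$. We may assume that $m$ is large.

*Part (a).* Use the prior $\pi_{\rm aff}$. By Lemma 1 and (12),

$$\mathbb ET^2=(1+r)^2h/\kappa+O(h^2),\qquad \mathbb ET^4=O(h^2).$$

For a small fixed $\delta$, the event $\Omega=\{|T|\le\delta\}$ therefore has probability $1-O(h^2)$.

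On $\Omega$, define $\hat t$ by $\theta(\hat t)=T$, and put $\hat\sigma^2=a_1h^2\theta'(\hat t)$. Taylor expansion gives

$$m\hat\sigma^2=1+r-\kappa h-\frac{\kappa^2T^2}{(1+r)^2}+O(h^2+T^4).$$

Since $m\sigma^2=1+r-2\kappa h+O(h^2)$, the variable $\xi=\hat\sigma^2/\sigma^2-1$ satisfies

$$\mathbb E[\xi;\Omega]=O(h^2),\qquad \mathbb E[\xi^2;\Omega]=O(h^2). \tag{20}$$

Apply Laplace's method to the log-concave posterior given by (11). Uniformly on $\Omega$, the posterior density of $(\theta-T)/\hat\sigma$ is

$$\varpi(x)=\varphi(x)\big(1+hP(x)\big)+O(h^2)\quad\text{in }L^1,$$

where $P$ is an odd cubic with bounded coefficients.

Put $H(k)=\int(\varphi-k)_+$, a smooth function on $(0,\varphi(0))$. For $k$ in a compact subset of this interval, $\int(\varpi-k)_+=H(k)+O(h^2)$. Indeed, the first-order term $h\int_{\varphi>k}\varphi P$ vanishes by symmetry, and the perturbation $h\varphi P$ changes the sign of $\varphi-k$ only on a set of measure $O(h)$.

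Take $k=\varphi(z)\sqrt{1+\xi}$, which stays in such a compact set when $\delta$ is small. Any confidence set $\mathcal C$ for $\theta$ then satisfies, on $\Omega$,

$$\mathbb P(\theta\in\mathcal C\mid Y)-\frac{\varphi(z)}{\sigma}\,\mathbb E\big[|\mathcal C|\,\big|\,Y\big]\le H\big(\varphi(z)\sqrt{1+\xi}\big)+O(h^2).$$

Off $\Omega$ the left side is at most $1$. Take expectations, and use (20) together with $H(\varphi(z))=1-\alpha-2z\varphi(z)$. If $\mathcal C$ is guaranteed, we obtain $\mathbb E|\mathcal C|\ge2z\sigma(1-Ch^2)$, which proves (a).

*Part (b): the centre.* Let $\chi$ be a cutoff at radius $\delta$ as in Appendix A.iii, with $\delta$ and $C_0$ to be chosen. Put $\tilde p=d/2$, where

$$d=\tilde T+\chi(Y)\,hC_0\tilde T^3+(1-\chi(Y))(Y_1+Y_2-T).$$

We have $1/\omega\ge1$ and $\|\beta_2\|\ge\frac16$. So raising $X_1$ by one, or lowering $X_2$ by one, raises $\tilde T$ by at least $a_2/(3n)$. The other terms change by $O(h/m)$. Hence $d$ is monotone for large $m$.

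We show that $d\pm z\sigma(1+C_1h^2)$ is guaranteed for a suitable $C_1$.

*Normal coverage.* Let $\Psi(b,v)$ be the probability that a $N(b,v)$ variable lies in $(-z,z)$. Near $(b,v)=(0,1)$,

$$\Psi(b,v)=1-\alpha+z\varphi(z)(1-v-b^2)+O\big((1-v)^2+b^4\big).$$

Put $f(x)=x+hC_0x^3$, and for $|s|\le\delta$ set

$$b=\frac{f(\mu)-\theta}{\sigma},\qquad v=\frac{f'(\mu)^2\sigma_s^2}{\sigma^2},\qquad w=s_2-rs_1 .$$

If $C_0\delta^2\le1$ and $C_0h\le1$, then $b^2+|1-v|\le C|s|^2$, with $C$ independent of $C_0$.

Recall that $g_1(s)=-\kappa\theta/(1+r)+O(|w|)$, and note that $(\mu-\theta)/h=g_1(s)+O(h|s|)$. Equation (4) then gives

$$\Lambda_{\rm aff}(1-v-b^2)\ge r\kappa^{-2}w^2+C_0\theta^4-C'\big(|w||\theta|^3+|s|^6+h|s|^2\big),$$

where $C'$ may depend on $C_0$. The quantity $|s|^2$ is comparable to $w^2+\theta^2$. Choosing first $C_0$ large and then $\delta$ small therefore yields

$$\Psi(b,v)\ge1-\alpha+c|s|^4-Ch|s|^2\qquad(|s|\le\delta). \tag{21}$$

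*Coverage for $|s|\le\delta/4$.* Here $d=f(\tilde T)$ except with probability $O(e^{-cm})$. As $f$ is increasing, coverage means that $\tilde T$ lies in an interval, whose endpoints are within $O(h)$ of $\mu$. Replacing $f$ by its tangent at $\mu$ moves the standardised endpoints by $O(h^2)$.

Apply Lemma 3. The function $(1-x^2)\varphi(x)$ is even, so the two skewness terms cancel up to $O(h|s||b|)=O(h|s|^2)$. By (21), the coverage is at least

$$1-\alpha+c|s|^4-Ch|s|^2-Ch^2+cC_1h^2,$$

with constants independent of $C_1$ once $C_1h^2\le1$. This is at least $1-\alpha$ when $C_1$ is large.

*Coverage for $|s|\ge\delta/4$.* Consider any sequence along which $m\to\infty$ and $(s,r)$ converges. Along it, $(d-\theta)/\sigma$ converges in law to a possibly degenerate normal variable, with mean and variance

$$\frac{\chi(s)\,\big(g_1(s)+C_0\theta^3\big)}{\sqrt{1+r}}\qquad\text{and}\qquad1-\frac{s_1^2+rs_2^2}{1+r}.$$

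This limit gives $(-z,z)$ probability greater than $1-\alpha$. For $|s|\le\delta$, this follows from (21) as $h\to0$, because reducing $|b|$ increases $\Psi$. For $|s|>\delta$, the mean is zero and the variance is less than one. By compactness, the coverage exceeds $1-\alpha$ throughout this region for all large $m$. This proves (b).

*Corollary 1.* A balanced design of total size $N$ has $\sqrt\rho=1/(1+\sqrt N)$. By (b), $N=(z/\varepsilon-1)^2+O(1)$ observations suffice.

Conversely, on the line $s_1=s_2$ any allocation of $N$ observations amounts to $N$ independent, identically distributed signs. After adding one unused observation if $N$ is odd, this is the experiment given by the balanced design on that line. For $m=n$ the prior used in (a) lies on the same line. Hence $\varepsilon\ge z(1-C/N)/(1+\sqrt{N+1})$, which gives the matching lower bound. ∎

## References

Bartroff J, Chakraborty A (2025) Shortest fixed-width confidence intervals for a bounded parameter: the Push algorithm. arXiv:2511.13694

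Bickel PJ (1981) Minimax estimation of the mean of a normal distribution when the parameter space is restricted. Ann Statist 9:1301–1309

Decrouez G, Hall P (2013) Normal approximation and smoothness for sums of means of lattice-valued random variables. Bernoulli 19:1268–1293

Diaconis P, Ylvisaker D (1979) Conjugate priors for exponential families. Ann Statist 7:269–281

Donoho DL (1994) Statistical estimation and optimal recovery. Ann Statist 22:238–270

van den Dries L, Macintyre A, Marker D (1997) Logarithmic-exponential power series. J London Math Soc 56:417–434

van den Dries L, Miller C (1994) On the real exponential field with restricted analytic functions. Israel J Math 85:19–56

Esseen CG (1945) Fourier analysis of distribution functions. Acta Math 77:1–125

Hall M (1947) On the sum and product of continued fractions. Ann Math 48:966–993

Hodges JL, Lehmann EL (1950) Some problems in minimax point estimation. Ann Math Statist 21:182–197

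Kaplan DM, Liu X (2024) Confidence intervals for intentionally biased estimators. Econometric Rev 43:197–214

Lehmann EL, Casella G (1998) Theory of Point Estimation, 2nd edn. Springer, New York

Levit BY (1980) On asymptotic minimax estimates of the second order. Theory Probab Appl 25:552–568

Mohammed N (2026) The elliptically optimal confidence interval: a bivariate extension of Wilson's score method. arXiv:2609.10865

Peer A, Azriel D (2023) Optimal confidence interval for the difference of proportions. arXiv:2308.16650

Stein C (1956) Efficient nonparametric testing and estimation. Proc Third Berkeley Symp Math Statist Probab 1:187–195

Sudijono T, Dobriban E, Tchetgen Tchetgen E (2026) Sharp minimax theory for randomized experiments. arXiv:2608.13822

Wilson EB (1927) Probable inference, the law of succession, and statistical inference. J Amer Statist Assoc 22:209–212
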